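# Generalized Degrees of Freedom of the Two-Pair Two-Way Relay Channel with Fast Fading and an Intermittent Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairs of users share a two-way relay efficiently when partners align their signals at the relay. Under fast fading, alignment requires current channel knowledge. We determine what is lost when that knowledge is late, for two pairs that reach the relay only intermittently. Terminals are single-antenna and full-duplex, and the fading is i.i.d. over time with bounded density and finite variance. Partners share an activity process and their SNR exponents, and the two pairs are sometimes active together. We characterize the generalized degrees of freedom (GDoF) region of the four messages, for delayed or instantaneous state information at the users and at the relay, with no restriction on the codes. The region is the intersection of an uplink region and a downlink region. For constant gains, Lin and Wang found that only the relay's state information matters. This conclusion fails under fading: delay at the users strictly shrinks the uplink region, unless the two pairs have identical activity and equal uplink exponents. With an always available relay and unequal reciprocal exponents, only the users' state information matters.

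## I. Introduction

Two users who exchange messages through a relay can occupy a single signal dimension, because each can remove its own contribution. When several pairs share the relay, it must also separate the pairs. With constant gains, lattice codes do both jobs. Partners align their codewords, the relay decodes one sum per pair, and the cut-set bound is met to within a constant [2]–[4].

Lin and Wang [1] asked what happens when each of two pairs reaches the relay only intermittently. They showed that, to within a bounded gap, the capacity region is the intersection of an uplink region and a downlink region. They also concluded that timely state information is needed at the relay but not at the end users. Their gains are constant, so partners stay aligned whatever they know about the state. In a mobile system the gains are part of the state, and users who learn them late cannot align. It is then unclear whether either conclusion survives.

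In this paper we settle both questions at the level of GDoF. We add i.i.d. fading of bounded density to the model of [1]. We keep its assumption that partners share an activity process and have equal average SNR exponents. We allow four different rates and any joint law of activity under which the pairs sometimes collide.

Our main result is the exact GDoF region under all four combinations of delayed and instantaneous state information. The decomposition into uplink and downlink survives, but the uplink with delayed information obeys a new inequality that the cut-set bound misses. For example, let each pair be independently absent with probability $\bar p$, and let all SNR exponents equal one. The symmetric GDoF is then

$$\frac{1-\bar p^2}{2},\qquad \frac{1-\bar p^3}{2+\bar p},\qquad \frac{1-\bar p^2}{2+\bar p}$$

when nobody is late, when only the users are late, and when the relay is late, respectively.

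The proof has three ingredients. The first is a five-phase uplink scheme that leaves collisions unresolved at the relay, but lets any one of the four users resolve them all. The second is a covering argument that lets the relay forward its observation at the rate of an XOR, although it decodes nothing. The third is a converse for arbitrary adaptive codes, based on the resolution at which a fading sum reveals its summands.

**Related work:** Constant-gap results for a static relay appear in [2] for one pair and in [3] for two pairs. Intermittency in a three-way channel is studied in [13]. Our downlink regions are those of [1], adapted to fading and to general activity laws. They rest on the erasure scheme of [10], and we claim no novelty for them; see [14] for more general layered downlinks.

The value of delayed channel knowledge under fading was shown in [5]. Our uplink borrows a device from the X channel scheme of [6]: one transmitter repeats a symbol, so that a received combination becomes known to a single transmitter. The closest converse is that of Lashgari, Avestimehr and Suh [7]. It treats linear codes for the X channel by singling out the slots in which both inputs are individually recoverable. Lemma 3 below is an entropy counterpart of that idea. Its collision estimate follows the aligned images argument [8] and Kaufman's proof of the projection theorem [9]. We also use the signal-level view of [11], Ruzsa's covering argument [12], and binning for receivers with side information [15].

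## II. Problem Formulation

### A. Channel Model

Pair $i\in\{1,2\}$ consists of users $\mathsf A_i$ and $\mathsf B_i$. Each user $\mathsf U$ has an independent uniform message $W_{\mathsf U}$ of rate $R_{\mathsf U}$ for its partner. All terminals have one antenna and are full-duplex. The relay $\mathsf R$ and a user $\mathsf U$ of pair $i$ receive

$$Y_{\mathsf R}[t]=V_1[t]+V_2[t]+Z_{\mathsf R}[t],\qquad V_i=S_i\,(h_{\mathsf A_i}X_{\mathsf A_i}+h_{\mathsf B_i}X_{\mathsf B_i}),$$

$$Y_{\mathsf U}[t]=S_i[t]\sqrt{P^{\beta_i}}\,g_{\mathsf U}[t]X_{\mathsf R}[t]+Z_{\mathsf U}[t].$$

The noises are i.i.d. $\mathcal{CN}(0,1)$. The expected average power is at most $P^{\alpha_i}$ for each user of pair $i$, and at most $1$ for the relay. The exponents $\alpha_i,\beta_i$ are positive.

The *state* $\Theta[t]$ consists of the activities $S_1[t],S_2[t]\in\{0,1\}$ and the eight complex gains. It is i.i.d. over time and independent of the messages and noises. Its law does not depend on $P$ and satisfies the following assumptions.

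- The activities have an arbitrary joint law with $\Pr\{S_1=S_2=1\}>0$, and are independent of the gains.
- For some $b\ge1$, each gain has second moment at most $b$ and a density bounded by $b$.
- The four uplink gains are mutually independent.

Rayleigh and Rician fading are included, with or without reciprocity.

### B. State Information

A terminal's input at time $t$ is a function of its message (if any), its past outputs, and either

1. $\Theta^{t-1}$, for *delayed* state information ($\mathrm d$), or
2. $\Theta^{t}$, for *instantaneous* state information ($\mathrm i$).

Decoders know the whole state sequence. Let $\mathrm u\in\{\mathrm d,\mathrm i\}$ describe the users and $\mathrm r\in\{\mathrm d,\mathrm i\}$ the relay. The GDoF region $\mathscr D(\mathrm u,\mathrm r)$ is the closure of the set of tuples $d_{\mathsf U}=\lim_{P\to\infty}R_{\mathsf U}(P)/\log P$, where the rates are achievable with vanishing error probability.

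## III. Main Results

*Notations:* Logarithms are to base 2, $L=\log P$, and $\{i,j\}=\{1,2\}$. Let $p_i=\Pr\{S_i=1\}$ and $p_\cup=\Pr\{S_1+S_2\ge1\}$. Put

$$\mu_i=\max\{d_{\mathsf A_i},d_{\mathsf B_i}\},\qquad \sigma_i=d_{\mathsf A_i}+d_{\mathsf B_i},$$

$$\ell_i=p_i\alpha_i,\qquad c=\mathbb E\min\{S_1\alpha_1,S_2\alpha_2\},\qquad u_i=\ell_i-c,\qquad \ell_\cup=\ell_1+\ell_2-c .$$

On average, pair $i$ reaches $\ell_i$ signal levels at the relay. Of these, $c$ collide with the other pair and $u_i$ are clean. The regions below consist of nonnegative tuples, and each inequality is imposed for both $i$.

**Uplink Regions:** $\mathscr D^{\rm ul}(\mathrm i)$ is given by $\mu_i\le\ell_i$ and $\mu_1+\mu_2\le\ell_\cup$. A tuple lies in $\mathscr D^{\rm ul}(\mathrm d)$ if there are numbers $\phi_1,\phi_2$ with

$$\mu_i\le\phi_i\le\ell_i, \tag{1}$$

$$\mu_i+\phi_j\le\ell_\cup, \tag{2}$$

$$\sigma_i+\phi_j\le\ell_j+\Big(1+\frac{u_i}{\ell_i}\Big)\phi_i. \tag{3}$$

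**Downlink Regions:** $\mathscr D^{\rm dl}(\mathrm i)$ is given by $\mu_i\le p_i\beta_i$ and $\mu_1+\mu_2\le\mathbb E\max\{S_1\beta_1,S_2\beta_2\}$. The region $\mathscr D^{\rm dl}(\mathrm d)$ is given by

$$\frac{\mu_i}{p_i}+\frac{\big(\mu_j-p_j(\beta_j-\beta_i)^+\big)^+}{p_\cup}\le\beta_i. \tag{4}$$

**Theorem 1 (GDoF Region).** *Under the assumptions of Section II, for all $(\mathrm u,\mathrm r)\in\{\mathrm d,\mathrm i\}^2$,*

$$\mathscr D(\mathrm u,\mathrm r)=\mathscr D^{\rm ul}(\mathrm u)\cap\mathscr D^{\rm dl}(\mathrm r).$$

*The bound $\mathscr D^{\rm ul}(\mathrm u)$ remains valid if all users also observe the relay's past outputs without noise. The inclusion $\mathscr D^{\rm ul}(\mathrm d)\subseteq\mathscr D^{\rm ul}(\mathrm i)$ is strict unless $S_1=S_2$ almost surely and $\alpha_1=\alpha_2$.*

**Corollary 2.** *Let $S_1,S_2$ be independent Bernoulli$(p)$ with $0<p\le1$, and let $\bar p=1-p$. Column (a) below is the largest common GDoF of all four users when all exponents equal 1. Column (b) takes $\alpha_1=\beta_1=1$ and $\alpha_2=\beta_2=\alpha\le1$. It is the largest common GDoF of pair 1 when both users of pair 2 get their maximum $p\alpha$.*

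| $(\mathrm u,\mathrm r)$ | (a) | (b) |
|---|---|---|
| $(\mathrm i,\mathrm i)$ | $(1-\bar p^2)/2$ | $p(1-p\alpha)$ |
| $(\mathrm d,\mathrm i)$ | $(1-\bar p^3)/(2+\bar p)$ | $p(1-p\alpha)(1-p\alpha/2)$ |
| $(\mathrm i,\mathrm d)$ | $(1-\bar p^2)/(2+\bar p)$ | $p(1-\alpha)$ |
| $(\mathrm d,\mathrm d)$ | $(1-\bar p^2)/(2+\bar p)$ | the smaller of the two entries above |

**Remark:** With the constant gains of [1], the first two rows coincide. Under fading they can differ by a multiple of $\log P$ bits. For $p=1$ and $\alpha<1$, the two downlink regions are equal, while delay at the users costs pair 1 a fraction $\alpha/2$ of its rate in column (b). The roles of the relay and the users are then the reverse of those in [1]. Theorem 1 determines capacity to within $o(\log P)$; we do not claim a bounded gap.

*Proof.* The uplink scheme is in Appendix A. Appendix B gives the relay map and the downlink, and completes the achievability. The outer bounds are in Appendix C. Appendix D proves the strict inclusion and the corollary. Sections IV and V explain the ideas. ∎

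## IV. Proof Sketch of the Inner Bound for Uplink with Delayed State Information

### A. Insights from a Noiseless Model

Take $\alpha_1=\alpha_2$, ignore noise, and suppose for now that all users see $Y_{\mathsf R}$. A user who knows $V_i[t]$ for its own pair learns its partner's symbol. Only collisions, where $Y_{\mathsf R}=V_1+V_2$, need attention.

Suppose slot $t$ is a collision, and $\mathsf B_1$ *holds* its symbol until a slot $t'$ in which pair 1 is alone. Then

$$s_{\mathsf A_1}=V_1[t]-\frac{h_{\mathsf B_1}[t]}{h_{\mathsf B_1}[t']}\,Y_{\mathsf R}[t']$$

depends only on symbols of $\mathsf A_1$. Knowing this *repair symbol* is equivalent to resolving the collision. A user that does not hold *advances*, sending a new symbol after each active slot.

The scheme has five phases. Phases 1–3 contain equally many collisions.

| Phase | Pair 1 | Pair 2 | Repair symbols created |
|---|---|---|---|
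| 1 | $\mathsf B_1$ holds | both advance | $s_{\mathsf A_1}$ |
| 2 | $\mathsf A_1$ holds | $\mathsf B_2$ holds | $s_{\mathsf B_1},\,s_{\mathsf A_2}$ |
| 3 | both advance | $\mathsf A_2$ holds | $s_{\mathsf B_2}$ |
| 4 | send $s_{\mathsf A_1},s_{\mathsf B_1}$ together | both advance | none |
| 5 | both advance | send $s_{\mathsf A_2},s_{\mathsf B_2}$ together | none |

The partner of a holder advances. The relay's observation links the repair symbols in a chain:

$$s_{\mathsf A_1}\overset{\text{Phase 4}}{\longleftrightarrow}s_{\mathsf B_1}\overset{\text{Phase 2}}{\longleftrightarrow}s_{\mathsf A_2}\overset{\text{Phase 5}}{\longleftrightarrow}s_{\mathsf B_2}. \tag{5}$$

The relay has only three relations among four unknowns. Each user knows one of the unknowns, so it recovers all four and resolves every collision.

### B. Unequal SNRs and a Limited Downlink

Two difficulties remain. First, with unequal exponents only the lower signal levels collide. We therefore write signals in a large base and hold individual digits.

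Second, the downlink cannot carry all of $Y_{\mathsf R}$. In a linear model, the relay would send each pair a hash of its messages modulo the subspace of differences that the relay cannot distinguish. Extracting digits destroys linearity, but it preserves addition up to boundedly many carries. The indistinguishable differences then form an approximate subgroup, and a covering by its translates replaces the quotient.

## V. Proof Sketch of the Outer Bound for Uplink with Delayed State Information

The variable $\phi_1$ measures what the relay would learn about pair 1 if it knew the messages of pair 2. For such an observer, Lemma 3 finds a threshold level in each slot. Below the threshold, the output is fully random. Above it, each of the two inputs can be decoded separately.

The levels below the threshold count in full toward $\phi_1$. The threshold is fixed before the activities are drawn, so on average at most a fraction $u_1/\ell_1$ of these levels are clean. The levels above the threshold reveal information about $W_{\mathsf A_1}$ alone. There is at most $\phi_1-d_{\mathsf B_1}$ of such information, because $\mathsf A_1$ must still decode $W_{\mathsf B_1}$.

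Hence the information in the relay's output, given $W_{\mathsf B_1}$, is at most $\ell_2+(u_1/\ell_1)\phi_1+\phi_1-d_{\mathsf B_1}$. It is also at least $d_{\mathsf A_1}+\phi_2$. Comparing the two gives (3).

## Appendix

### A. Detailed Proof of the Inner Bound: Uplink

Assume that $a_i=\alpha_i/\delta$ and $a_i'=\beta_i/\delta$ are integers for some $\delta>0$. The general case follows by rounding the exponents down and letting $\delta\to0$, since the operating points below are continuous in the exponents.

We fix a block length $n$, then a number $\Gamma\ge1$, and then let $P\to\infty$. Put $Q=\lfloor P^{\delta/2}/(9\Gamma^2)\rfloor$. In Appendices A and B, *bounded* means bounded by a constant $\kappa$ that depends only on $n,\Gamma,a_1,a_2$.

A *digit* is an element of the group $\mathbb G=\mathbb Z_Q^2$. We represent it by the complex number whose real and imaginary parts lie in $\{0,\dots,Q-1\}$. A digit carries $\delta L-O(1)$ bits. A user of pair $i$ sends $a_i$ digits per slot as $X=\sum_{k<a_i}x_kQ^k$, which meets its power constraint. For $z\in\mathbb C$, let

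$$\operatorname{dig}_k(z)=\lfloor z/Q^k\rfloor \bmod Q\in\mathbb G,$$

with real and imaginary parts treated separately.

Call a map $f$ between abelian groups *almost additive* if $f(x+x')-f(x)-f(x')$ takes a bounded number of values. Because carries are 0 or 1, the maps $\operatorname{dig}_k$ and $(x_k)\mapsto\sum x_kQ^k$ are almost additive. Sums, tuples and compositions of boundedly many almost additive maps are almost additive.

Each user has a word $w_{\mathsf U}\in\mathbb G^{m_{\mathsf U}}$, and $w$ denotes all four words. For a fixed state sequence, let $y(w)=(V_1[t]+V_2[t])_{t\le n}$.

**Lemma 1.** *Let $d\in\mathscr D^{\rm ul}(\mathrm u)$, $0<\epsilon<1$, and $m_{\mathsf U}=\lfloor(1-\epsilon)nd_{\mathsf U}/\delta\rfloor$. For all large $n$ there is an uplink scheme whose schedule depends only on the activities and which finishes within $n$ slots with probability at least $1-\epsilon$. If it finishes and all $|h_{\mathsf U}[t]|$ lie in $[1/\Gamma,\Gamma]$, then:*

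- **(E1)** *$y$ is almost additive.*
- **(E2)** *Fix any $y_0\in\mathbb C^n$ and the word of any one user. Among the $w$ with $\|y(w)-y_0\|_\infty\le\Gamma$, the word of that user's partner takes a bounded number of values.*

*Proof.* Consider the set of $w$ in (E2). Call a tuple of digits *pinned* if it takes a bounded number of values on this set. Call a complex quantity pinned if its values lie in a bounded number of unit discs. Thus every $y[t]$ is pinned, and so are the digits of any pinned quantity. Steps 1–4 treat $\mathrm u=\mathrm d$.

*Step 1: Transmission rules.* A slot is a *collision* if both pairs are active and neither is silent. Let $a=\min\{a_1,a_2\}$. In a collision, positions $k<a$ are *collided*. All other positions of an active, transmitting pair are *clean*. At a clean position $k$ of pair $i$ we have $|V_j|\le\kappa Q^k$. Hence

$$\operatorname{dig}_k(V_j/h_{\mathsf U})\ \text{is pinned at every clean position $k$ of pair $i$.} \tag{6}$$

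Each user sends the first $a_i$ digits of a queue, with the head in the most significant position and with zeros as padding. After an active slot, an advancing user removes all these digits. A holding user removes only those in clean positions, which form a prefix of the queue.

Phases 1–3 follow the table in Section IV, with the message words as queues. Each runs until $N$ collisions have occurred. Then each pair that contains a holder continues alone, with the other pair silent, until it has been active once. As a result, a holder's digit in any collided position $(t,k)$ reappears in a clean position $(t',k')$ of the same phase.

Let $\mathsf H$ be a holder, $\mathsf O$ its partner, and $\theta=h_{\mathsf O}/h_{\mathsf H}$. After the phase, $\mathsf O$ computes the repair word $s_{\mathsf O}\in\mathbb G^{Na}$ with entries

$$s_{\mathsf O}(t,k)=\operatorname{dig}_k\big(\theta[t]X_{\mathsf O}[t]\big)-\operatorname{dig}_{k'}\big(\theta[t']X_{\mathsf O}[t']\big).$$

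In Phase 4, the users of pair 1 take their repair words as queues and hold until these are empty, while pair 2 advances through its messages. Phase 5 exchanges the roles of the pairs. All these rules use only past states. Every input is built from $w$ by almost additive maps, so (E1) holds.

*Step 2: Property (E2).* Call slot $t$ *resolved* if $V_1[t]$ is pinned, or equivalently if $V_2[t]$ is pinned. Slots without a collision are resolved.

Consider a holder $\mathsf H$ of pair $i$ in one of Phases 1–3. In active slots, $V_i/h_{\mathsf H}=\theta X_{\mathsf O}+X_{\mathsf H}$. The holder has the same digit at $(t,k)$ and at $(t',k')$. Therefore, up to carries,

$$s_{\mathsf O}(t,k)=\operatorname{dig}_k\big(V_i[t]/h_{\mathsf H}[t]\big)-\operatorname{dig}_{k'}\big(V_i[t']/h_{\mathsf H}[t']\big).$$

The last term is pinned, by (6) and $V_i=y-V_j$. So $s_{\mathsf O}$ is pinned exactly when $\lfloor V_i[t]/h_{\mathsf H}[t]\rfloor \bmod Q^a$ takes boundedly many values in every collision of the phase. In a collision, $V_i[t]$ lies within $\kappa Q^a$ of $0$ if $a_i=a$, and within $\kappa Q^a$ of $y_0[t]$ otherwise. It follows that $s_{\mathsf O}$ is pinned if and only if its phase is resolved. In particular, Phase 2 gives the middle link of (5).

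Next suppose $s_{\mathsf B_1}$ is pinned. Then $X_{\mathsf B_1}$ is pinned throughout Phase 4, and so is

$$(y-h_{\mathsf B_1}X_{\mathsf B_1})/h_{\mathsf A_1}=X_{\mathsf A_1}+V_2/h_{\mathsf A_1}$$

in each slot where pair 1 is active. Every digit of $s_{\mathsf A_1}$ appears in a clean position, so $s_{\mathsf A_1}$ is pinned by (6). The same argument applies in the other direction and in Phase 5. This gives the outer links of (5).

The user whose word is fixed has a fixed repair word. Hence all four repair words are pinned, and Phases 1–3 are resolved. Phases 4 and 5 are also resolved, since one pair sends only repair words in each. Subtracting the user's own signal from $V_i$ pins its partner's input in every active slot, and hence its partner's word.

*Step 3: Operating points.* Let $\chi=Na\delta$ and suppose $u_1,u_2>0$. By the law of large numbers, up to $o(N)$, Phases 1–3 last $\chi/c$ slots each, Phase 4 lasts $\chi/u_1$, and Phase 5 lasts $\chi/u_2$. The total is $\chi/E$, where

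$$E=\Big(\frac3c+\frac1{u_1}+\frac1{u_2}\Big)^{-1}.$$

A user of pair $i$ sends $\ell_i/\delta$ message digits per slot while advancing. It loses $\chi/\delta$ digits in the one phase among 1–3 where it holds, and sends no message digits in its repair phase. So both users of pair $i$ attain

$$d_{\mathsf A_i}=d_{\mathsf B_i}=\ell_i(1-E/u_i)-E. \tag{7}$$

A second scheme uses only Phases 1 and 4, with $s_{\mathsf B_1}$ replaced by zeros. By Step 2, $s_{\mathsf A_1}$ is then pinned for every user, so (E2) holds. The duration is $\chi/c+\chi/u_1=\chi\ell_1/(cu_1)$, and the scheme attains

$$(d_{\mathsf A_1},d_{\mathsf B_1},d_{\mathsf A_2},d_{\mathsf B_2})=(u_1,\;u_1^2/\ell_1,\;\ell_2,\;\ell_2). \tag{8}$$

If $u_1=0$, this point is attained by silencing pair 1. Partners and pairs may be exchanged in (8). Concatenating schemes preserves (E1) and (E2), as does setting message digits to zero.

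*Step 4: These points exhaust the region.* Let $d$ and $\phi$ satisfy (1)–(3). Define

$$x_i=1-\frac{\phi_i}{\ell_i},\qquad e=\phi_1+\phi_2-\ell_\cup=c-\ell_1x_1-\ell_2x_2,$$

$$M_i=\ell_\cup-\phi_j,\qquad M_i'=M_i+e-u_ix_i .$$

Then (2) and (3) read $\mu_i\le M_i$ and $\sigma_i\le M_i+M_i'$.

We may assume $e\ge0$. Otherwise, raise $\phi_1$ and $\phi_2$ equally until $e=0$. This preserves (3), and (2) follows from (1) while $e\le0$. If $\phi_i$ reaches $\ell_i$ first, raise $\phi_j$ alone to $u_j$. Inequality (3) for pair $i$ then reads $\sigma_i\le2\ell_i$, which holds, and (3) for pair $j$ only relaxes.

We may also assume $e\le u_ix_i$ for both $i$. If $e>u_ix_i$, lower $\phi_i$ until equality holds. This leaves $M_i$ unchanged, keeps $M_i'\ge M_i$, and relaxes (2) and (3) for pair $j$. It decreases $e$ but keeps it nonnegative, so it can be done for each pair in turn.

Now set

$$\lambda_0=\frac eE,\qquad \lambda_i=\frac{\ell_i}{c}\Big(x_i-\frac e{u_i}\Big).$$

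If some $u_i=0$, then $e=0$, and we omit $\lambda_0$ and the terms $e/u_i$. The weights are nonnegative. They sum to one because $1+\ell_1/u_1+\ell_2/u_2=c/E$. They express $(x_1,x_2)$ as a convex combination of

$$(E/u_1,\,E/u_2),\qquad (c/\ell_1,\,0),\qquad (0,\,c/\ell_2).$$

At these three points, $(M_1,M_1',M_2,M_2')$ equals (7), (8), and (8) with the pairs exchanged, respectively. This tuple is affine in $(x_1,x_2)$. Time sharing therefore gives each pair the point $(M_i,M_i')$, in either order. Since $M_i'\le M_i$, mixing the two orders dominates every point with $\mu_i\le M_i$ and $\sigma_i\le M_i+M_i'$.

*Step 5: The case $\mathrm u=\mathrm i$.* Each user divides its input by its gain, and stays silent if that gain is below $1/\Gamma$ in magnitude. The choice of $Q$ keeps the power constraint. In a collision, the lowest $a$ positions go to one pair and the other pair sends zeros there. Up to carries, each digit of $y$ is then a sum of two partners' digits, so (E1) and (E2) hold. Time sharing between $(\mu_1,\mu_2)=(\ell_1,u_2)$ and $(u_1,\ell_2)$ gives $\mathscr D^{\rm ul}(\mathrm i)$. ∎

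### B. Detailed Proof of the Inner Bound: Relay and Downlink

Let $m_i=\max\{m_{\mathsf A_i},m_{\mathsf B_i}\}$.

**Lemma 2.** *Assume (E1) and (E2), and let $w$ be uniform. The relay can compute labels $\Sigma_i\in\mathbb G^{m_i}$ from $Y_{\mathsf R}^n$ and the states with the following property. From $\Sigma_i$, the states and its own word, each user of pair $i$ can form a list of bounded expected size. The list contains its partner's word whenever $\|Z_{\mathsf R}^n\|_\infty\le\Gamma$.*

*Proof.* Let

$$\mathcal N=\{w-w':\|y(w)-y(w')\|_\infty\le2\Gamma\}.$$

This set is symmetric and contains $0$. Let $\mathcal N_i$ be its projection onto the two words of pair $i$, and write $k\mathcal N$ for the $k$-fold sumset.

By (E1), $y(4\mathcal N)$ is covered by a bounded number of balls of radius $\Gamma$. The preimage of each ball lies in a translate of $\mathcal N$ and is subject to (E2). Hence:

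- (i) $|4\mathcal N_i|\le\kappa|\mathcal N_i|$;
- (ii) at most $\kappa$ elements of $4\mathcal N_i$ share any given value of either user's word.

Choose a maximal set $\mathcal T\subseteq\mathbb G^{m_{\mathsf A_i}}\times\mathbb G^{m_{\mathsf B_i}}$ for which the translates $\tau+\mathcal N_i$ are disjoint. The relay picks a $w'$ with $\|y(w')-Y_{\mathsf R}^n\|_\infty\le\Gamma$, or an arbitrary $w'$ if none exists. By maximality, it can pick $\tau\in\mathcal T$ with $w_i'-\tau\in2\mathcal N_i$, where $w_i'$ denotes the words of pair $i$.

Call $w_i$ and $\tau$ *compatible* if $w_i-\tau\in3\mathcal N_i$. If the noise is at most $\Gamma$, then $w-w'\in\mathcal N$, so the true $w_i$ is compatible with the chosen $\tau$.

For a fixed $w_i$, the compatible $\tau$ give disjoint translates of $\mathcal N_i$ inside $w_i+4\mathcal N_i$. By (i) there are at most $\kappa$ of them. A user who knows its own word therefore has at most $\kappa|\mathbb G|^{m_i}$ candidates for $\tau$. By (ii), each candidate is compatible with at most $\kappa$ words of the partner.

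Give the elements of $\mathcal T$ independent uniform labels in $\mathbb G^{m_i}$, and let $\Sigma_i$ be the label of the chosen $\tau$. A user lists all partner words compatible with a candidate that has this label. The expected list size is at most $\kappa(1+\kappa)$. Fix a labeling for which the two users' expected list sizes sum to at most $2\kappa(1+\kappa)$. ∎

*Downlink.* Let $d$ also lie in $\mathscr D^{\rm dl}(\mathrm r)$, and suppose $\beta_1\ge\beta_2$. The relay sends $X_{\mathsf R}=\sum_{k=1}^{a_1'}x_k(2Q)^{-k}$, so $|X_{\mathsf R}|\le1$. Two inputs that differ within their first $a_i'$ digits are at least $\frac12(2Q)^{-a_i'}$ apart. If $|g_{\mathsf U}|\ge1/\Gamma$ and $|Z_{\mathsf U}|\le\Gamma$, the equalized noise is at most $\Gamma^2P^{-\beta_i/2}<\frac14(2Q)^{-a_i'}$. An active user of pair $i$ then reads the first $a_i'$ digits exactly.

The last $a_1'-a_2'$ digits deliver $p_1(\beta_1-\beta_2)$ GDoF to pair 1 by retransmission. The first $a_2'$ digits form a packet that either pair can receive.

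If $\mathrm r=\mathrm i$, assigning each packet to an active pair gives $\mathscr D^{\rm dl}(\mathrm i)$.

If $\mathrm r=\mathrm d$, we use the scheme of [10]. Each packet is repeated until some pair hears it. Packets heard only by the wrong pair are then sent as sums, one from each pair's queue. With $k_i$ packets for pair $i$, this takes

$$\frac{k_1+k_2}{p_\cup}+\max_i\frac{k_i(1-p_i/p_\cup)}{p_i}=\max_i\Big(\frac{k_i}{p_i}+\frac{k_j}{p_\cup}\Big)$$

slots, up to $o(n)$. The packets must carry $\tilde\mu_1=(\mu_1-p_1(\beta_1-\beta_2))^+$ and $\tilde\mu_2=\mu_2$. By (4), $\tilde\mu_i/p_i+\tilde\mu_j/p_\cup\le\beta_2$ for both $i$.

In both cases, for large $n$, the delivery of $\Sigma_1$ and $\Sigma_2$ finishes within $n$ slots with probability at least $1-\epsilon$.

*End-to-end code.* The labels computed in one block are delivered in the next. Choose $\Gamma$ so that, with probability at least $1-\epsilon$, all gains in two blocks have magnitude in $[1/\Gamma,\Gamma]$ and all noises have magnitude at most $\Gamma$. Let $\hat\Sigma_i$ be the label received by $\mathsf B_i$. Lemma 2 and Fano's inequality for lists give

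$$I(w_{\mathsf A_i};\hat\Sigma_i,w_{\mathsf B_i},\text{states})\ge(1-3\epsilon)\,m_{\mathsf A_i}\log|\mathbb G|-O(1),$$

where $O(1)$ does not depend on $P$. The same holds for the other users.

Let each user draw i.i.d. uniform outer codebooks over its word alphabet, one for even blocks and one for odd blocks. Averaged over the other users' codebooks, each link is a memoryless channel. The channel coding theorem gives GDoF at least $(1-3\epsilon)\delta m_{\mathsf U}/n$ to all users simultaneously. Letting $n\to\infty$ and $\epsilon\to0$ proves achievability in Theorem 1. ∎

### C. Detailed Proof of the Outer Bounds

Here $n$ is the length of an arbitrary code, and implied constants depend on neither $n$ nor $P$. We write $\mathrm h(\cdot)$ for differential entropy. If $m$ and $r>0$ are functions of $T$, the Gaussian maximum entropy bound gives

$$\mathrm h(Y\mid T)\le\mathbb E\log r^2+\log\big(\pi e\,\mathbb E|(Y-m)/r|^2\big). \tag{9}$$

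*1) The resolution of a fading sum.* Identify $\mathbb C^2$ with $\mathbb R^4$. For $k\ge0$, let $D_k(x)$ be the dyadic cube of side $2^k$ that contains $x$.

**Lemma 3.** *Let $X\in\mathbb C^2$ have finite second moment, and let $T$ be any random variable. Let $h=(h_1,h_2)$ be two uplink gains and $Z\sim\mathcal{CN}(0,1)$, with $h$, $Z$ and $(X,T)$ independent. Put $\tilde Y=h_1X_1+h_2X_2+Z$ and $I=I(X;\tilde Y\mid T,h)$. There is an integer $J=J(X,T)\ge0$ such that the cube $D=D_J(X)$ satisfies*

$$2\,\mathbb EJ\le I+\Delta,\qquad H(J)\le\Delta,\qquad H(D\mid T,h,\tilde Y)\le\Delta,$$

*where $\Delta=\kappa_b\log(2+I)$ and $\kappa_b$ depends only on $b$.*

*Proof.* Let $\nu$ be the conditional law of $X$ given $T$. For a cube $D$, let $D^+$ be the union of $D$ and its 80 neighbours of the same size. Put $\omega_k=1/((k+1)(k+2))$, so that $\sum_k\omega_k=1$. Let $J$ be the smallest maximizer of

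$$F_k=4^{-k}\,\nu(D_k(X)^+)/\omega_k .$$

A maximizer exists because $F_k$ is eventually positive and tends to zero.

Let $\varphi$ be the density of $Z$. Given $(T,h)$, the density of $\tilde Y$ is $f(z)=\int\varphi(z-h\cdot x')\,\nu(dx')$. Fix $x$ and $x'$, and let $k$ be the least index with $x'\in D_k(x)^+$. If $k\ge1$, then $|x_l-x_l'|\ge2^{k-1}$ for some $l$. Integrating first over $h_l$ gives

$$\mathbb E\,\varphi\big(h\cdot(x-x')+Z\big)\le \frac b{|x_l-x_l'|^2}\le4b\cdot4^{-k}.$$

The final bound also holds for $k=0$, since $\varphi\le1$. Thus

$$\mathbb E[f(\tilde Y)\mid X,T]\le4b\sum_k\omega_kF_k\le4bF_J .$$

Since $I+\log\pi e=\mathbb E[-\log f(\tilde Y)]$, Jensen's inequality yields

$$I\ge\mathbb E\Big[2J+\log\frac1{\nu(D^+)}-\log\frac1{\omega_J}\Big]-O(1). \tag{10}$$

As $\log(1/\omega_k)\le k+2$, this gives $\mathbb EJ\le I+O(1)$. Therefore

$$\Lambda:=\mathbb E\log(1/\omega_J)\le2\log(\mathbb EJ+2)=O(\log(2+I)),$$

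and $H(J)\le\Lambda$.

The numbers $\omega_k\nu(D^+)/81$ sum to one over all $k$ and all dyadic cubes $D$ of side $2^k$. Hence $H(D\mid T)\le\Lambda+\mathbb E\log(1/\nu(D^+))+\log81$. With (10),

$$I\ge2\,\mathbb EJ+H(D\mid T)-2\Lambda-O(1). \tag{11}$$

This proves the first claim.

Finally, apply (9) with $m=h\cdot(\text{a corner of }D)$ and $r^2=(1+\|h\|^2)4^J$. It gives $I(X;\tilde Y\mid D,T,h)\le2\,\mathbb EJ+O(1)$. By the chain rule,

$$I\le H(D\mid T)-H(D\mid T,h,\tilde Y)+2\,\mathbb EJ+O(1).$$

Comparison with (11) proves the last claim. ∎

*2) Uplink.* Write $Y=Y_{\mathsf R}$ and $W_i=(W_{\mathsf A_i},W_{\mathsf B_i})$. Let $\Omega[t]$ consist of $\Theta[t]$ and the four downlink noises at time $t$. Each $X_{\mathsf U}[t]$ is a function of $(W_{\mathsf U},Y^{t-1},\Omega^{t-1})$ if $\mathrm u=\mathrm d$, and of $(W_{\mathsf U},Y^{t-1},\Omega^{t})$ if $\mathrm u=\mathrm i$. Each decoder is a function of $(W_{\mathsf U},Y^n,\Omega^n)$. We use only these facts, so noiseless feedback of $Y$ is covered. In this part, all information quantities are conditioned on $\Omega^n$.

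Define

$$\Phi=I(W_1,W_2;Y^n),\qquad \Phi_i=I(W_i;Y^n\mid W_j).$$

Apply (9) in each slot with $m=0$ and $r^2=(1+\sum_{\mathsf U}|h_{\mathsf U}|^2)\,P^{\max\{S_1\alpha_1,S_2\alpha_2\}}$. By Cauchy–Schwarz, $|Y/r|^2$ is at most $|Z_{\mathsf R}|^2$ plus the sum of the four $|X_{\mathsf U}|^2$, each divided by its power limit. By concavity, the last term of (9) sums to $O(n)$. The same argument applies after subtracting $V_j$. Hence

$$\Phi\le n\ell_\cup L+O(n),\qquad \Phi_i\le n\ell_iL+O(n). \tag{12}$$

Let $\mathsf U,\mathsf U'$ be the users of pair $i$, in either order. By Fano's inequality,

$$nR_{\mathsf U}-o(n)\le I(W_{\mathsf U};Y^n\mid W_{\mathsf U'})\le I(W_i;Y^n)=\Phi-\Phi_j\le\Phi_i .$$

Let $\phi_i$ be a limit of $\Phi_i/(nL)$ along subsequences, first in $n$ and then in $P$. We obtain (1) and (2), which imply the bounds of $\mathscr D^{\rm ul}(\mathrm i)$.

Now let $\mathrm u=\mathrm d$. We prove (3) for $i=1$, writing $\mathsf A,\mathsf B$ for the users of pair 1. In slot $t$, apply Lemma 3 with

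$$X=(X_{\mathsf A}[t],X_{\mathsf B}[t]),\qquad T=(W_2,Y^{t-1},\Omega^{t-1}),$$

to obtain $I_t,J_t,D_t,\Delta_t$. The pair $(X,T)$ is independent of $Z_{\mathsf R}[t]$ and of $\Omega[t],\dots,\Omega[n]$. Also, $V_2[t]$ is a function of $(T,\Omega[t])$. Therefore $\Phi_1=p_1\sum_tI_t$. By (12) and concavity, $\bar\Delta:=\sum_t\Delta_t=nO(\log L)$, and

$$\sum_t2\,\mathbb EJ_t\le\Phi_1/p_1+\bar\Delta. \tag{13}$$

If $S_1[t]=1$, let $G_t$ be the dyadic square of side $2^{J_t}$ that contains $X_{\mathsf A}[t]$. Otherwise let $G_t$ be blank. Lemma 3 gives $H(G^n\mid W_2,Y^n)\le\bar\Delta$.

Put $O_t=(G_t,Y[t])$. Given $(W_{\mathsf A},O^{t-1})$, the square $G_t$ is determined by $J_t$. Using the independence of $W_{\mathsf A}$ and $W_2$,

$$\begin{aligned}\sum_tH(G_t\mid O^{t-1})&\le\sum_tI(W_{\mathsf A};O_t\mid O^{t-1})+\bar\Delta\\&\le I(W_{\mathsf A};O^n\mid W_2)+\bar\Delta\\&\le I(W_{\mathsf A};Y^n\mid W_2)+2\bar\Delta\\&\le\Phi_1-nR_{\mathsf B}+2\bar\Delta+o(n).\end{aligned} \tag{14}$$

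The last step is the chain rule together with Fano's inequality for $W_{\mathsf B}$.

Next let $K_t=\min\{2J_t,\alpha_1L\}$. When $S_1[t]=1$, let $\hat X$ be a corner of $G_t$ if $2J_t\le\alpha_1L$, and let $\hat X=0$ otherwise. Then

$$|X_{\mathsf A}[t]-\hat X|^2\le2^{K_t}\big(2+|X_{\mathsf A}[t]|^2/P^{\alpha_1}\big).$$

Apply (9) as before, now with

$$m=S_1(h_{\mathsf A}\hat X+h_{\mathsf B}X_{\mathsf B}),\qquad r^2=\Big(1+\sum_{\mathsf U}|h_{\mathsf U}|^2\Big)2^{\max\{S_1K_t,\,S_2\alpha_2L\}}.$$

Since $K_t$ is independent of the current activities,

$$\sum_t\mathrm h(Y[t]\mid G_t,W_{\mathsf B},Y^{t-1})\le\sum_t\mathbb E\,\psi(K_t)+O(n),$$

where $\psi(k)=\mathbb E\max\{S_1k,S_2\alpha_2L\}$. The function $\psi$ is convex, with $\psi(0)=\ell_2L$ and $\psi(\alpha_1L)=\ell_\cup L$. Thus $\psi(k)\le\ell_2L+u_1k/\alpha_1$ on $[0,\alpha_1L]$. With (13),

$$\sum_t\mathrm h(Y[t]\mid G_t,W_{\mathsf B},Y^{t-1})\le n\ell_2L+\frac{u_1}{\ell_1}\Phi_1+nO(\log L). \tag{15}$$

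Given all messages and $Y^{t-1}$, the sequence $G^t$ is determined and $Y[t]$ has entropy $\log\pi e$. Therefore

$$\begin{aligned}nR_{\mathsf A}+\Phi_2-o(n)&\le I(W_{\mathsf A},W_2;O^n\mid W_{\mathsf B})\\&\le\sum_t\Big[H(G_t\mid O^{t-1})+\mathrm h(Y[t]\mid G_t,W_{\mathsf B},Y^{t-1})-\log\pi e\Big].\end{aligned}$$

Inserting (14) and (15) gives

$$n(R_{\mathsf A}+R_{\mathsf B})+\Phi_2\le n\ell_2L+\Big(1+\frac{u_1}{\ell_1}\Big)\Phi_1+nO(\log L)+o(n).$$

This proves (3) for $i=1$. No ordering of $\alpha_1,\alpha_2$ was used, so it also holds for $i=2$.

*3) Downlink.* This is the enhancement argument of [1], [10], written so as to cover adaptive users. Choose users $\mathsf U$ in pair $i$ and $\mathsf U'$ in pair $j$. Let $M$ and $M'$ be the messages they want, with rates $R$ and $R'$. Condition throughout on $W_{\mathsf U}$, $W_{\mathsf U'}$ and $\Theta^n$.

Together, the two outputs are equivalent to one scalar observation of $X_{\mathsf R}$ at SNR

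$$\gamma=S_iP^{\beta_i}|g_{\mathsf U}|^2+S_jP^{\beta_j}|g_{\mathsf U'}|^2 .$$

Fano's inequality and (9) give $R\le p_i\beta_iL+O(1)$ and $R+R'\le\mathbb E\log(1+\gamma)+O(1)$. These are the bounds of $\mathscr D^{\rm dl}(\mathrm i)$.

For $\mathrm r=\mathrm d$, let $T_t=(M,W_{\mathsf U},W_{\mathsf U'},Y_{\mathsf U}^{t-1},Y_{\mathsf U'}^{t-1},\Theta^{t-1})$. Then $(T_t,X_{\mathsf R}[t])$ is independent of the current and future states. Put

$$\eta_t(s)=I(X_{\mathsf R}[t];\sqrt s\,X_{\mathsf R}[t]+Z\mid T_t),\qquad \eta=\frac1n\sum_t\eta_t(P^{\beta_i})\ge0 .$$

For $s'\ge s>0$ we have $0\le\eta_t(s')-\eta_t(s)\le\log(s'/s)$. The upper bound holds because $\mathrm h(X_{\mathsf R}[t]+Z/\sqrt s\mid T_t)$ is nonincreasing in $s$. Our assumptions also give $\mathbb E\big|\log|g_{\mathsf U}|\big|<\infty$. Hence

$$R\le\frac1n\sum_t\big[\mathrm h(Y_{\mathsf U}[t])-\mathrm h(Y_{\mathsf U}[t]\mid T_t)\big]+o(1)\le p_i(\beta_iL-\eta)+O(1),$$

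$$R'\le\frac1n\sum_t\mathbb E\,\eta_t(\gamma)+o(1)\le p_\cup\eta+p_j(\beta_j-\beta_i)^+L+O(1).$$

Eliminating $\eta\ge0$ and maximizing over the choice of users gives (4). ∎

### D. Proof of the Remaining Claims

*Strict inclusion.* Suppose $\mu_j=\ell_j$. Then (1) forces $\phi_j=\ell_j$, and (2) forces $\phi_i\le u_i$. By (3),

$$\sigma_i\le u_i(1+u_i/\ell_i). \tag{16}$$

The region $\mathscr D^{\rm ul}(\mathrm i)$ allows $\sigma_i=2u_i$. Since $c>0$, we have $u_i<\ell_i$, so (16) is strictly smaller whenever $u_i>0$. Both $u_1$ and $u_2$ vanish only if $S_1=S_2$ almost surely and $\alpha_1=\alpha_2$.

*Corollary 2, column (a).* Here $\ell_i=p$, $u_i=p\bar p$ and $\ell_\cup=1-\bar p^2$. By symmetry and convexity we may take $\phi_1=\phi_2=\phi$. For a common GDoF $d$, (2) and (3) read $d+\phi\le1-\bar p^2$ and $2d\le p+\bar p\phi$. They imply $(2+\bar p)d\le1-\bar p^3$. For $p<1$, the point (7) attains this bound, with $E=p^2\bar p/(2+\bar p)$. For $p=1$, time sharing between the pairs attains it.

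*Corollary 2, column (b).* Here $\ell_1=p$ and $u_1=p(1-p\alpha)$. By (16), the common GDoF of pair 1 in $\mathscr D^{\rm ul}(\mathrm d)$ is at most $p(1-p\alpha)(1-p\alpha/2)$. Averaging (8) over the two orders of the partners attains this value.

The other entries follow by substitution in $\mathscr D^{\rm ul}(\mathrm i)=\mathscr D^{\rm dl}(\mathrm i)$ and in (4). ∎
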